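# Ideal Specialization of Theories over Infinite Backgrounds: Ramsey Degrees and VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that revises whole theories needs a finite set of proper specializations above all the others. We ask which background knowledge provides one, when the background is a countably infinite structure and clauses may use its first-order definable relations. If infinite theories are admitted as specializations, every finite theory has such a set, for all target predicates, exactly when the background is ω-categorical and has finite Ramsey degrees. This condition is necessary for ideal (finite, proper and complete) downward operators on finite theories, and the random graph shows that it is not sufficient. We prove that ideal downward operators exist over every ω-categorical Ramsey structure whose formulas have finite VC dimension, such as the rational order or Allen's interval algebra. They also exist over every generically ordered free amalgamation structure in a finite relational language. In both cases they are computable if the background is homogeneous and finitely bounded.

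## 1 Motivation

Relational learners search for hypotheses by refinement. A downward operator is *ideal* when it returns finitely many specializations, none equivalent to its input, and reaches every other specialization in finitely many steps. For clauses under θ-subsumption there is no such operator [van der Laag and Nienhuys-Cheng, 1994]. Following work on the refinement of whole theories [Midelfart, 1999; Badea, 2001], Fanizzi *et al.* [2003] proposed to obtain ideality for theories through *object identity*, the convention that different terms of a clause denote different objects. They mention background knowledge as a benefit of their setting, but do not study how ideality depends on it.

On an infinite domain, object identity is itself background knowledge: the learner is given the inequality relation and nothing else. Applications supply more, for instance an order, temporal intervals, a graph or arithmetic. We investigate which of these leave ideal refinement possible.

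Our first result is an exact characterization (Theorem 3.1). Suppose that a theory must be weakened so that it no longer implies some clause, and allow the result to be infinite. Finitely many repairs always dominate all the others if and only if the background is ω-categorical and has finite Ramsey degrees. Ideal refinement for all target predicates therefore forces a Ramsey theorem for the background.

An ideal operator on finite theories needs more, because its minimal steps must be finitely axiomatizable. We prove that they are in three cases:

- ω-categorical Ramsey backgrounds whose formulas have finite VC dimension (Theorem 4.1);
- generically ordered free amalgamation structures in a finite relational language (Theorem 4.2);
- reducts of ω-categorical Ramsey structures whose labelled finite subsets are well-quasi-ordered, including pure object identity (Theorem 4.3).

The first two operators are computable over finitely bounded homogeneous backgrounds. We also classify the countably infinite homogeneous graphs (Theorem 4.4). With one binary target predicate the random graph has no ideal downward operator, although the ordered random graph has one.

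The closest earlier work lies in model theory. Ramsey properties were related to dynamics by Kechris *et al.* [2005], and finite Ramsey degrees by Zucker [2016]. Our maximal consistent theories are essentially the free pattern types of Hrushovski [2019], who expresses the Ramsey property by their definability. The upper bound in Theorem 3.1 adapts the canonization method of Bodirsky *et al.* [2013]. Lemma 4.1 adapts the honest definitions of Chernikov and Simon [2013; 2015], and Theorem 4.3 adapts the argument of Pouzet [1972] that generalizes a theorem of Frasnay [1965]. The main new steps are the lower bound in Theorem 3.1, the use of honest definitions to prove finite axiomatizability, and the reduction in Theorem 4.2.

Section 2 sets up the generalization model. Section 3 proves the characterization, and Section 4 constructs the operators. Section 5 states what remains open.

## 2 Generalization Models and Background Knowledge

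We follow [Nienhuys-Cheng and de Wolf, 1997] for refinement and [Hodges, 1993] for model theory.

**Assumption (Fixed Background)** *The background is a countably infinite structure $M$ in a countable language with equality. Hypotheses concern a finite nonempty set $\tau$ of new target predicates of positive arity.*

We write $r$ for the largest arity in $\tau$ and $G$ for the automorphism group of $M$.

### 2.1 Clauses and Semantics

**Definition 2.1** *A* clause *is a sentence $\forall\bar x\,(\gamma(\bar x)\to L_1\vee\dots\vee L_s)$, where $\gamma$ is a parameter-free formula in the language of $M$ and the $L_i$ are $\tau$-literals with arguments among $\bar x$. Its* width *is the length of $\bar x$. A* theory *is a set of clauses, and its width is the supremum of theirs. The false clause is denoted by $\Box$.*

**Definition 2.2** *An* interpretation *is a set of ground $\tau$-atoms over $M$. The interpretations satisfying $T$ form the set $\mathrm{Mod}(T)$. We write $T\models S$, and call $S$ a* specialization *of $T$, iff $\mathrm{Mod}(T)\subseteq\mathrm{Mod}(S)$. It is* proper *iff the inclusion is strict.*

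Object identity is imposed by adding inequalities to $\gamma$. Conversely, every clause is equivalent to finitely many clauses under object identity, one for each partition of its variables. When $M$ is a pure set, we thus obtain the function-free, constant-free theories under object identity on an infinite domain.

Two interpretations *agree on* $A\subseteq M$ if they contain the same atoms with all arguments in $A$. Agreement on finite sets defines the compact product topology on interpretations. A *class* is a closed $G$-invariant set of interpretations. The least class containing $I$ is the closure $\langle I\rangle$ of its orbit. For a class $X$, put

$$X^{(n)}=\{J:\text{on each set of at most } n \text{ elements, } J \text{ agrees with some member of } X\}.$$

By the Ryll-Nardzewski theorem, $M$ is *ω-categorical* iff it has finitely many parameter-free definable relations of each arity. In that case $G$ has finitely many orbits on each $M^k$, and each orbit is definable. These facts survive naming finitely many elements. Moreover, $\models$ is then ordinary implication relative to the first-order theory of $M$.

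**Lemma 2.1** *Let $M$ be ω-categorical.*

1. *The classes are exactly the sets $\mathrm{Mod}(T)$.*
2. *A class $X$ is defined by a theory of width at most $n$ iff $X=X^{(n)}$. There are finitely many such classes, and each is defined by a finite theory of width at most $n$.*
3. *If $X=X^{(n)}$ and $Y=Y^{(m)}$, then $X\cup Y=(X\cup Y)^{(n+m)}$.*

*Proof:* Each $\mathrm{Mod}(T)$ is closed and invariant. Given a tuple $\bar a$ and an assignment to the atoms over it, one clause forbids that assignment throughout the orbit of $\bar a$. There are finitely many such clauses of width at most $n$. Those true in $X$ define $X^{(n)}$, and $X=\bigcap_nX^{(n)}$ because $X$ is closed. Any clause of width at most $n$ that is true in $X$ is true in $X^{(n)}$. This proves 1 and 2. For 3, unite a set witnessing $J\notin X^{(n)}$ with one witnessing $J\notin Y^{(m)}$. ∎

The *width* of a class $X$ is the least $n$ with $X=X^{(n)}$, and is infinite if there is none.

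### 2.2 Ramsey Degrees and VC Dimension

**Definition 2.3** *Let $M$ be ω-categorical. The* Ramsey degree *$t_s$ is the least $t\le\infty$ with the following property: for every colouring $\chi$ of $M^s$ with finitely many colours and every finite $A\subseteq M$, there is $g\in G$ such that $\chi\circ g$ takes at most $t$ values on $A^s$.*

*The structure $M$ is* Ramsey *iff, for every $s$, one can always choose $g$ so that $\chi\circ g$ is constant on $\sigma\cap A^s$ for each orbit $\sigma$.*

For example, $(\mathbb Q,<)$ is Ramsey by Ramsey's theorem. A *reduct* of a structure has the same domain and only relations definable in it without parameters. A reduct has at least as many automorphisms, so every reduct of an ω-categorical Ramsey structure is ω-categorical and has finite Ramsey degrees.

**Lemma 2.2** *Let $M$ be ω-categorical, $\bar d$ a $k$-tuple, and $\chi$ a finite colouring of $M^r$. Some pointwise limit $\chi'$ of colourings $\chi\circ h$, with $h\in G$ fixing $\bar d$, takes at most $t_{k+r}$ values. If $M$ is Ramsey, $\chi'$ can be chosen definable over $\bar d$.*

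*Proof:* For each $\bar b$ in the orbit of $\bar d$, choose $h_{\bar b}\in G$ sending $\bar b$ to $\bar d$. Colour $(\bar b,\bar x)$ by $\chi(h_{\bar b}\bar x)$, and give the remaining $(k+r)$-tuples one fixed colour. For a finite $A$ containing $\bar d$, take $g$ as in Definition 2.3 and put $h=h_{g\bar d}\,g$. Then $h$ fixes $\bar d$, and $\chi(h\bar x)$ is the colour of $g(\bar d,\bar x)$. Let $A$ increase to $M$ and pass to a convergent subsequence. In the Ramsey case, $\chi'(\bar x)$ depends only on the orbit of $(\bar d,\bar x)$. ∎

The lemma applies to any finite list of interpretations: pad the predicates to arity $r$ and colour each tuple by its truth values.

A formula $\theta(\bar x;\bar y)$ defines a family of sets, its *instances*, as $\bar y$ varies. Its *VC dimension* is the supremum of the sizes of the finite sets on which the instances cut out all subsets. A structure is *NIP* if every formula has finite VC dimension.

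A structure is *homogeneous* if isomorphisms between finite substructures extend to automorphisms. We call it *finitely bounded* if it is homogeneous in a finite relational language and its finite substructures are described by finitely many forbidden induced substructures. Such a structure is ω-categorical and has effective quantifier elimination. Its theory is decidable and its orbits can be listed.

## 3 Theory Refinement and Ramsey Degrees

### 3.1 Operators and Boundaries

**Definition 3.1** *A* downward operator *$\rho$ assigns to each finite theory a set of finite specializations of it. It is* locally finite *iff these sets are finite, and* proper *iff their members are proper specializations. It is* complete *iff every finite proper specialization of $T$ is equivalent to a theory reached from $T$ in finitely many steps. It is* ideal *iff it has all three properties.*

Computability is usually included in local finiteness. We state it separately, so our negative results also exclude noncomputable operators.

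Only the downward direction is considered. The upward operators of Fanizzi *et al.* [2003] may add an arbitrary clause, and so are not locally finite. In our setting this cannot be repaired, even for one unary predicate $p$. Any finitely many non-valid theories are each falsified by an interpretation with at most $s$ true atoms, for some $s$. The non-valid clause "at most $s$ elements satisfy $p$" implies none of them, so it cannot be reached through them from the empty theory.

**Definition 3.2** *Let $\mathrm{Spec}(T)$ be the collection of proper specializations of $T$, finite or infinite. For a clause $C$ implied by $T$, let $\mathrm{Spec}(T,C)$ consist of those that do not imply $C$. A* boundary *of a collection of theories is a subcollection such that every theory in the collection is implied by one of its members.*

Thus $\mathrm{Spec}(T,C)$ contains the possible repairs of $T$ when $C$ is a negative example. Boundaries correspond to the general boundary sets of Mitchell [1982].

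**Proposition 3.1** *If $\rho$ is an ideal downward operator, then $\rho(T)$ is a finite boundary of $\mathrm{Spec}(T)$.*

*Proof:* Suppose that no member of $\rho(T)$ implies $S\in\mathrm{Spec}(T)$. For each member, choose a clause of $S$ that it does not imply. These clauses form a finite proper specialization $S_0$ of $T$. The first step of a chain from $T$ to an equivalent of $S_0$ implies $S_0$, a contradiction. ∎

### 3.2 Minimal Refinements of Theories

**Theorem 3.1** *For a countably infinite background $M$, the following are equivalent.*

1. *$M$ is ω-categorical and all its Ramsey degrees are finite.*
2. *For every $\tau$, every theory $T$ and every clause $C$ implied by $T$, $\mathrm{Spec}(T,C)$ has a finite boundary.*
3. *For every $\tau$ and every finite $T$, $\mathrm{Spec}(T)$ has a finite boundary.*
4. *For every $\tau$ with one predicate, $\mathrm{Spec}(\{\Box\})$ has a finite boundary.*

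*Under these conditions, the number $N_r$ of minimal nonempty classes for one $r$-ary predicate satisfies*

$$t_r+1\le N_r\le 2^{t_r}.$$

*Proof:*

*(1 ⇒ 2)* Let $C$ have width $k$, and let $\bar d_1,\dots,\bar d_o$ represent the orbits of $k$-tuples. A class is not contained in $\mathrm{Mod}(C)$ iff it meets the closed set of interpretations that falsify $C$ at some $\bar d_i$. By compactness and Zorn's lemma, each such class contains a minimal one. Call the minimal ones *critical*. A critical class equals $\langle I\rangle$ for each of its members $I$ that falsifies $C$.

Let $Y_1,\dots,Y_m$ be distinct critical classes with members $I_j\in Y_j$ falsifying $C$ at the same $\bar d_i$. Apply Lemma 2.2 to the list $I_1,\dots,I_m$. We obtain $I'_j\in Y_j$ that still falsify $C$, and whose padded relations are all unions of blocks of a single partition with at most $t_{k+r}$ blocks. The $I'_j$ are distinct, since $\langle I'_j\rangle=Y_j$. Hence there are at most

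$$o\cdot 2^{|\tau|\,t_{k+r}}$$

critical classes. Theories defining $\mathrm{Mod}(T)\cup Y$, for critical $Y$, form the required boundary. Taking $C=\Box$ and $k=0$ gives $N_r\le2^{t_r}$.

*(2 ⇒ 3 ⇒ 4)* The collection $\mathrm{Spec}(T)$ is the union of the $\mathrm{Spec}(T,C)$ with $C\in T$, and 4 is a case of 3.

*(4 ⇒ 1)* Let $p$ have arity $r$. For each parameter-free $\varphi(\bar x)$, the theory expressing $p(\bar x)\leftrightarrow\varphi(\bar x)$ has exactly one model. Every boundary of $\mathrm{Spec}(\{\Box\})$ must contain an equivalent theory. There are therefore finitely many definable relations of each arity, and $M$ is ω-categorical. By Lemma 2.1, every minimal nonempty class must also be represented in the boundary. Thus $N_r$ is finite.

Let $\chi$ be a finite colouring of $M^r$. The closure of its orbit contains a minimal nonempty closed invariant set $Z$ of colourings. Omitting a given colour is a closed invariant condition, so all members of $Z$ use the same colours, say $1,\dots,t$. For $0\le i\le t$, put

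$$Y_i=\{\zeta^{-1}(\{1,\dots,i\}):\zeta\in Z\}.$$

Each $Y_i$ is a continuous equivariant image of $Z$, and hence a minimal nonempty class.

We claim that these classes are distinct. Suppose $Y_i=Y_j$ with $i<j$. A closed set of interpretations contains the union of each of its nonempty chains, so $Y_i$ has a member $I$ that is maximal under inclusion. Write $I=\zeta^{-1}(\{1,\dots,i\})$ with $\zeta\in Z$. Then $\zeta^{-1}(\{1,\dots,j\})$ also lies in $Y_i$. It properly contains $I$ because $\zeta$ uses colour $j$, a contradiction.

Thus $t\le N_r-1$. On any finite set, a member of $Z$ agrees with some $\chi\circ g$. It follows that $t_r\le N_r-1$. ∎

Together with Proposition 3.1, this gives a necessary condition for ideality.

**Corollary 3.1** *If ideal downward operators exist over $M$ for all $\tau$ with one predicate, then $M$ is ω-categorical and has finite Ramsey degrees.*

This excludes successor, arithmetic, and infinite Herbrand universes with their term constructors. It also excludes the ω-categorical structure without an ω-categorical Ramsey expansion found by Evans *et al.* [2019], since finite degrees would provide such an expansion [Zucker, 2016].

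## 4 Ideal Operators over a Background

A *cover* of a class $X$ is a class properly containing $X$ with no class strictly between them.

**Proposition 4.1** *Let $M$ be ω-categorical with finite Ramsey degrees, and fix $\tau$. An ideal downward operator exists iff, for every finite $T$, every cover of $\mathrm{Mod}(T)$ has finite width.*

*Proof:* Every boundary of $\mathrm{Spec}(T)$ represents all the covers, so necessity follows from Proposition 3.1.

Conversely, by Theorem 3.1 there are finitely many covers, and every class properly containing $\mathrm{Mod}(T)$ contains one. Let $w(T)$ bound the widths of $T$ and of these covers. Let $\rho(T)$ contain one finite theory for each class of width at most $w(T)$ that properly contains $\mathrm{Mod}(T)$.

*(locally finite)* By Lemma 2.1.

*(proper)* By construction.

*(complete)* Let $S$ be a finite proper specialization of $T_0=T$, of width $n$. Suppose that $S$ is a proper specialization of $T_i$. If $w(T_i)\ge n$, then $\rho(T_i)$ contains an equivalent of $S$. Otherwise choose $T_{i+1}\in\rho(T_i)$ defining a cover of $\mathrm{Mod}(T_i)$ inside $\mathrm{Mod}(S)$. If this process never reached $S$, it would give infinitely many classes of width less than $n$, contrary to Lemma 2.1. ∎

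**Proposition 4.2** *Let $M$ be a reduct of an ω-categorical Ramsey structure $M^*$, possibly $M$ itself. Let $T$ have width at most $k$, and put $X=\mathrm{Mod}(T)$. Every cover of $X$ has the form $X\cup\langle I\rangle$, where $I\notin X$ is definable in $M^*$ with at most $k$ parameters.*

*If $M=M^*$ is finitely bounded, implication between finite theories is decidable.*

*Proof:* Take a member of the cover that falsifies a clause of $T$ at a tuple $\bar d$. Lemma 2.2, applied in $M^*$, gives such a member $I$ definable over $\bar d$. By minimality, the cover is $X\cup\langle I\rangle$.

Likewise, $T\not\models C$ iff some model of $T$ falsifies $C$ at a tuple over which that model is definable. Up to automorphisms there are finitely many candidates, and each is tested by a first-order sentence about $M$. ∎

Over a finitely bounded Ramsey background, the operator of Proposition 4.1 is therefore computable whenever $w$ is.

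**Example 4.1** *Over $(\mathbb Q,<)$, let $T=\{p(X)\leftarrow p(Y)\}$. Its models interpret $p$ as $\emptyset$ or $\mathbb Q$. Any other definable set has a boundary point, near which it looks like a ray, a point, or the complement of a point. Hence there are four covers. Under object identity, each is defined by one of the clauses*

$$p(X)\leftarrow p(Y),X<Y;\qquad p(X)\leftarrow p(Y),Y<X;$$

$$p(X)\leftarrow p(Y),p(Z);\qquad p(X)\vee p(Y)\leftarrow p(Z).$$

### 4.1 Ideal Operators for Finite VC Dimension

We must show that an interpretation which locally resembles a definable $I$ belongs to $\langle I\rangle$. The plan is to approximate it from inside by definable sets with boundedly many parameters. Only finitely many such approximations exist up to automorphisms.

A finite sequence of tuples is *indiscernible* if any two increasing subsequences of equal length satisfy the same formulas. A pair $(P,Q)$ of sets of tuples *$\ell$-alternates* if some indiscernible sequence of length $\ell$ has its odd terms in $P$ and its even terms in $Q$.

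We use two published facts.

- There is a computable function $\nu$ such that, for every family of VC dimension at most $d$ on a finite probability space, some nonempty set of at most $\nu(d)$ points meets all members of measure at least $1/2$ [Haussler and Welzl, 1987]. Call such a set a *net*.
- The dual of a family of VC dimension $d$, obtained by exchanging points and sets, has VC dimension less than $2^{d+1}$ [Assouad, 1983].

The next proof follows Chernikov and Simon [2013; 2015], with a last step as in [Alon and Kleitman, 1992; Moran and Yehudayoff, 2016]. We include it because we need it for sets that are only assumed not to alternate.

**Lemma 4.1** *Let $N$ be ω-categorical and NIP. For all $s,\ell\ge1$ there is $m$ with the following property. If $P,Q\subseteq N^s$ and $(P,Q)$ does not $\ell$-alternate, then every finite subset of $P$ lies in a set that is disjoint from $Q$ and definable with at most $m$ parameters. If $N$ is finitely bounded, $m$ is computable from $s$ and $\ell$.*

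*Proof:* By ω-categoricity, indiscernibility of sequences of length $\ell$ is definable. Let $\Sigma$ be the theory of $N$ together with the sentence saying that two new predicates $P,Q$ do not $\ell$-alternate. Call an instance of a formula of $N$ *safe* if it is disjoint from $Q$.

*(one formula for each model)* Let $(N_0,P,Q)\models\Sigma$, and let $(N_1,P_1,Q_1)$ be an $|N_0|^+$-saturated elementary extension. Let $F$ be the compact set of complete types over $N_1$, in the language of $N$, that are finitely satisfiable in $P$.

Fix $q\in F$. Try to choose $\bar a_1,\bar a_2,\dots$ alternately in $P_1$ and $Q_1$, with $\bar a_i$ realizing the restriction of $q$ to $N_0\bar a_1\cdots\bar a_{i-1}$. Such a sequence is indiscernible, being a Morley sequence of a type finitely satisfiable in $N_0$. The construction therefore fails within $\ell$ steps. A choice in $P_1$ is always possible, by finite satisfiability and saturation. So a choice in $Q_1$ fails, and by saturation some formula of $q$ has no solution in $Q_1$.

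Finitely many of these formulas cover $F$. Their disjunction $\theta(\bar x;\bar e)$ misses $Q_1$. It contains $P$, because the types of tuples in $P$ belong to $F$. By elementarity, every finite subset of $P$ lies in a safe instance of $\theta$ with parameters in $N_0$.

*(finitely many formulas for all models)* Let $d_\theta$ be the VC dimension of $\theta$. Let $\beta_\theta$ say that any $\nu(d_\theta)$ tuples of $P$, repetitions allowed, lie in a safe instance of $\theta$. Every model of $\Sigma$ satisfies some $\beta_\theta$. By compactness, $\Sigma$ implies $\bigvee_{\theta\in\Theta}\beta_\theta$ for a finite set $\Theta$. If $N$ is finitely bounded, each $d_\theta$ is computable, and $\Theta$ is found by enumerating proofs.

*(covering an arbitrary finite set)* Given $P,Q$ as in the statement, choose $\theta\in\Theta$ such that $\beta_\theta$ holds. Let $A\subseteq P$ be finite and nonempty. For any probability measure on $A$, take a net for the complements of the instances of $\theta$. Some safe instance contains this net, and therefore has measure greater than $1/2$.

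The instances have finitely many traces on $A$. By the minimax theorem, there is a distribution on finitely many safe instances that covers each point of $A$ with probability at least $1/2$. A net for the dual family now gives at most $\nu(2^{d_\theta+1})$ safe instances covering $A$. Their union is the required set. Its number of parameters is bounded in terms of $\Theta$ alone. ∎

**Definition 4.1** *Let $N$ be a reduct of $M$. An interpretation $I$ is* $N$-simple *iff, for each $p\in\tau$ and each $G$-orbit $\sigma$ of tuples of its arity, $p^I$ coincides on $\sigma$ with a set definable in $N$ with parameters.*

**Lemma 4.2** *Let $M$ be ω-categorical, $N$ an NIP reduct of $M$, and $I$ an $N$-simple interpretation. Then $Y=\langle I\rangle$ has finite width.*

*Proof:* Let the formulas $\varphi_{p,\sigma}$ witness simplicity, and let $d$ bound their VC dimensions. The same formulas serve for every $gI$ with $g\in G$. Put $\ell=2d+2$.

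No instance of $\varphi_{p,\sigma}$ alternates in truth value along an $N$-indiscernible sequence of length $\ell$. Otherwise, choosing one term from each of the $d+1$ consecutive pairs would produce every truth pattern of length $d+1$. By indiscernibility, the instances would then cut out all subsets of the first $d+1$ terms.

Let $J\in Y^{(r\ell)}$, and put $P=\sigma\cap p^J$ and $Q=\sigma\setminus p^J$. On the entries of any $\ell$ tuples, $J$ agrees with some $gI$. Hence neither $(P,Q)$ nor $(Q,P)$ $\ell$-alternates in $N$. Apply Lemma 4.1 to both pairs and intersect the resulting sets with $\sigma$. Doing this for all $p$ and $\sigma$ gives a number $m'$, independent of $J$, such that:

(∗) For each finite $A\subseteq M$, some partial truth assignment $\pi$ to the ground atoms is definable in $M$ with at most $m'$ parameters, is extended by $J$, and decides all atoms over $A$.

Up to $G$, only finitely many partial assignments are definable with at most $m'$ parameters. Call one *bad* if no member of $Y$ extends it. By compactness, a bad assignment already has a bad restriction to the atoms over some finite set. Choose $n\ge r\ell$ so that each of these bad assignments has such a set of size at most $n$.

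Suppose $J\in Y^{(n)}\setminus Y$. There is a finite $A$ on which $J$ agrees with no member of $Y$. The assignment $\pi$ given by (∗) is then bad, and so is its restriction to some set $B$ of size at most $n$. But $J$ extends $\pi$ and agrees on $B$ with a member of $Y$. This contradiction shows that $Y=Y^{(n)}$. ∎

**Lemma 4.3** *In Lemma 4.2, suppose that $N$ is finitely bounded and that $M$ is a finitely bounded Ramsey structure with finitely many elements named. Then a bound on the width of $Y$ is computable from the formulas defining $I$ and the orbit of their parameters $\bar c$.*

*Proof:* The numbers $\ell$ and $m'$ are computable, and the partial assignments can be listed. A finite witness for a bad assignment can be found by search. It remains to decide whether an assignment $\pi$ is bad. Let $\bar e$ list its parameters and the named elements.

By compactness, $\pi$ extends to a member of $Y$ iff some complete type $q(\bar y)$ over $M$ says that $\bar y$ lies in the orbit of $\bar c$ and that the interpretation defined by $\bar y$ respects every value of $\pi$. By quantifier elimination, $q$ is coded by finitely many auxiliary relations on $M$, one for each atomic formula $\alpha(\bar x,\bar y)$ up to renaming.

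Let $b$ exceed $|\bar y|+1$ plus the largest arity or size of a forbidden structure. A code describes a type iff its restriction to every set of at most $b$ elements is realized in $M$. Indeed, this condition makes the described extension of $M$ by $\bar y$ well defined and free of forbidden structures. Homogeneity then realizes all its finite parts.

The codes of suitable types are thus specified by one first-order sentence with parameters $\bar e$. They form a closed set invariant under the automorphisms fixing $\bar e$. By Lemma 2.2, if this set is nonempty then it contains a code definable over $\bar e$. There are finitely many such codes, and each can be tested. ∎

**Theorem 4.1** *Let $M$ be ω-categorical, Ramsey and NIP. For every $\tau$, the finite theories over $M$ have an ideal downward operator. If $M$ is finitely bounded, they have a computable one.*

*Proof:* By Proposition 4.2, every cover of $X=\mathrm{Mod}(T)$ is $X\cup\langle I\rangle$ with $I$ definable with parameters. Lemma 4.2, with $N=M$, and Lemma 2.1 show that it has finite width. Proposition 4.1 gives the operator.

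To compute $w(T)$ for $T$ of width $k$, list the interpretations definable with at most $k$ parameters, up to automorphisms. Add $k$ to the largest bound that Lemma 4.3 gives for them. ∎

The theorem gives computable operators over $(\mathbb Q,<)$ and over the rational intervals with Allen's thirteen relations. It also covers generic structures with finitely many linear orders, and the convexly ordered leaves of the generic binary tree. The Ramsey property of the last two is presented in [Bodirsky, 2015]. All these structures are NIP because their atomic formulas have finite VC dimension and they eliminate quantifiers.

### 4.2 Ideal Operators for Ordered Free Structures

Finite VC dimension is not necessary. Let $\mathcal K$ be a class of finite structures in a finite relational language, with a nonempty member. Assume that it is closed under isomorphisms, substructures and *free amalgams*, which are unions over a common, possibly empty, substructure with no further related tuples.

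The *generically ordered structure* of $\mathcal K$ is the countable homogeneous structure whose finite substructures are all linear orderings of members of $\mathcal K$. It is Ramsey [Nešetřil and Rödl, 1977], and its order is isomorphic to $(\mathbb Q,<)$. The ordered random graph is an example that is not NIP.

**Theorem 4.2** *Let $M$ be the generically ordered structure of such a class. For every $\tau$, the finite theories over $M$ have an ideal downward operator. If $M$ is finitely bounded, they have a computable one.*

*Proof:* Let $T$ have width at most $k\ge1$, and let $Z$ cover $X=\mathrm{Mod}(T)$. For finite sets $c,e\subseteq M$, say that $I$ has *shape* $(c,e)$ if the truth of each $p(\bar x)$ depends only on two things: the orbit of $\bar x$ under the automorphisms fixing $c$ pointwise, and the comparisons $<,=,>$ between the entries of $\bar x$ and the elements of $e$.

By Proposition 4.2, some $I\in Z\setminus X$ has a shape $(c,e)$ with $|c|,|e|\le k$. Choose these with $|c|$ least. Then $Z=X\cup\langle I\rangle$.

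*(every violation contains $c$)* Suppose that $I$ falsifies a clause of $T$ on a set $D$ with $|D|\le k$. Freely amalgamate a copy of $M$ with the substructure $D\cup c\cup e$ over $D$. Place each element of $(c\cup e)\setminus D$ immediately after the largest element of $D$ below it, or before the whole copy if there is none, keeping the order among these elements.

By homogeneity, the amalgam embeds in $M$ identically on $D\cup c\cup e$. Its restriction to the copy gives a self-embedding $g$ of $M$ fixing $D$. Define $J$ by $p(\bar x)\in J$ iff $p(g\bar x)\in I$. On each finite set, $g$ agrees with an automorphism, so $J\in\langle I\rangle$. Also, $J$ falsifies $T$ on $D$.

The comparisons of $g\bar x$ with $c\cup e$ are determined by those of $\bar x$ with $D$. For any other atomic statement about $g\bar x$ and $c$, there are three cases.

- If it involves no element of $c\setminus D$, it is determined by the orbit of $\bar x$ over $c\cap D$.
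- If it involves elements of both $c\setminus D$ and $g(M\setminus D)$, it is false.
- Otherwise its arguments lie in $c\cup D$, and it is determined by the equalities between $\bar x$ and $D$.

Thus $J\in Z\setminus X$ has shape $(c\cap D,D)$. Minimality of $|c|$ gives $c\subseteq D$.

*(finite width)* Enumerate $c$ as $\bar c$. Over the background $(M,\bar c)$, the interpretation $I$ is $(M,<)$-simple. By Lemma 4.2, the closure of $\{gI:g\in G,\ g\bar c=\bar c\}$ has some finite width $n$ over that background. For $\bar b$ in the orbit of $\bar c$, let $Y_{\bar b}\subseteq Z$ be the closure of $\{gI:g\in G,\ g\bar c=\bar b\}$. It is a translate of the previous set. Nonmembership in it is therefore witnessed on at most $n$ elements.

Let $J\notin Z$. Choose a set $D$ with $|D|\le k$ on which $J$ falsifies $T$. For each tuple $\bar b$ from $D$ in the orbit of $\bar c$, add a witness to $J\notin Y_{\bar b}$. The resulting set $B$ has at most $k+k^kn$ elements.

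On $B$, the interpretation $J$ agrees with no member of $X$. If it agreed there with some $gI$, then $gI$ would falsify $T$ on $D$. The first part of the proof would put $g\bar c$ inside $D$, contradicting the witness to $J\notin Y_{g\bar c}$. Hence $Z$ has width at most $k+k^kn$, and Proposition 4.1 applies.

*(computability)* Up to automorphisms, finitely many interpretations have a shape with $|c|,|e|\le k$. Lemma 4.3 computes one value of $n$ that serves for all of them. ∎

### 4.3 Ideal Operators for Unordered Backgrounds

Call $M^*$ *well-quasi-ordered with labels* if the following holds for every finite set of labels. In any infinite sequence $A_1,A_2,\dots$ of labelled finite subsets, some automorphism maps some $A_i$ into a later $A_j$, preserving labels. Higman's lemma [1952] states that words over a well-quasi-ordered alphabet are well-quasi-ordered by subsequence embedding. It gives this property for $(\mathbb Q,<)$.

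**Theorem 4.3** *Let $M$ be a reduct of an ω-categorical Ramsey structure $M^*$ that is well-quasi-ordered with labels. For every $\tau$, the finite theories over $M$ have an ideal downward operator.*

*Proof:* By Propositions 4.1 and 4.2 and Lemma 2.1, it suffices to bound the width of $Y=\langle I\rangle$ when $I$ is definable in $M^*$ over a tuple $\bar c$.

Fix an order on $\tau$. For a finite set $A$ with an arbitrary linear order, order its atoms first by predicate and then lexicographically. For an atom $\alpha$ over $A$, let $E$ be the set of earlier atoms. Call $(A,\alpha)$ *forcing* if every member of $Y$ that has the same values as $I$ on $E$ also has the same value at $\alpha$.

Label each element of $A\cup\bar c$ by its positions in $\bar c$, by whether it lies in $A$, and, if it does, by its comparisons with the arguments of $\alpha$. Suppose that $\alpha'$ and $\alpha$ have the same predicate, and that an automorphism $h$ of $M^*$ embeds the labelled set of $(A',\alpha')$ into that of $(A,\alpha)$. Then $h$ fixes $I$, preserves $Y$, sends $\alpha'$ to $\alpha$, and sends $E'$ into $E$. If $(A',\alpha')$ is forcing, the values of $I$ on $hE'$ therefore force its value at $\alpha$.

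By well-quasi-ordering, there are finitely many forcing pairs such that one of them embeds in this way into any given forcing pair. Let $n$ bound their sizes.

Now let $J\notin Y$. Choose and order a finite $A$ on which $J$ agrees with no member of $Y$. Let $\alpha$ be the first atom such that no member of $Y$ matches $J$ on $E\cup\{\alpha\}$. Some translate of $I$ matches $J$ on $E$. After translating $J$ and $A$, we may assume that $I$ does.

Every member of $Y$ matching $I$ on $E$ differs from $J$ at $\alpha$, so $(A,\alpha)$ is forcing. Take $(A',\alpha')$ from the finite list, and $h$ as above. A member of $Y$ agreeing with $J$ on $hA'$ would match $I$ on $hE'$, and hence differ from $J$ at $\alpha$. This is impossible, since $\alpha$ is an atom over $hA'$. Thus $J\notin Y^{(n)}$. ∎

A pure set is a reduct of $(\mathbb Q,<)$, so this includes object identity on an infinite domain. We make no computability claim in Theorem 4.3.

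**Theorem 4.4** *Every countably infinite homogeneous graph has finite Ramsey degrees. It has ideal downward operators for all $\tau$ iff it or its complement is a disjoint union of cliques. In all other cases, ideality fails for one binary target predicate.*

*Proof:* A graph and its complement give the same spaces of theories. Up to complementation, the countably infinite homogeneous graphs are the unions of cliques of equal size, the random graph, and the generic $K_s$-free graphs for $s\ge3$ [Lachlan and Woodrow, 1980].

*(unions of cliques)* Represent the graph on $\mathbb Q\times\mathbb Q$, $\{1,\dots,s\}\times\mathbb Q$ or $\mathbb Q\times\{1,\dots,s\}$, with the first coordinate indexing the cliques. Add the lexicographic order, and unary predicates for the values of the finite coordinate if there is one. The first expansion is Ramsey by [Kechris *et al.*, 2005]. The other two are Ramsey by the product form of Ramsey's theorem. Their labelled finite subsets are, respectively, words of words, $s$-tuples of words, and words over finite alphabets. Higman's lemma and Theorem 4.3 apply.

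*(the remaining graphs)* Their generically ordered expansions are Ramsey, so their degrees are finite. Let $Y$ be the class of interpretations in which a binary predicate $p$ is an acyclic orientation of the edges.

These graphs have the ordering property [Nešetřil and Rödl, 1978]: for every ordered finite induced subgraph $A$, there is a finite induced subgraph all of whose orderings contain an induced ordered copy of $A$. Every acyclic orientation extends to a linear order. Each member of $Y$ therefore contains a copy of every finite part of every other member. By homogeneity, $Y$ is a minimal nonempty class, and so it covers $\mathrm{Mod}(\{\Box\})=\emptyset$.

Given $n\ge3$, choose an induced cycle with more than $n$ vertices and orient it cyclically. Enumerate $M$ starting with these vertices, and orient all other edges forwards. This orientation has exactly one directed cycle. On any $n$ vertices it is acyclic, so it agrees there with a member of $Y$. Thus $Y^{(n)}\ne Y$ for every $n$, and Proposition 4.1 excludes an ideal operator. ∎

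## 5 Conclusions

Over a fixed countably infinite background, finite boundaries of specializations exist for all target predicates exactly when the background is ω-categorical with finite Ramsey degrees. An ideal downward operator additionally needs the covers to be finitely axiomatizable. For ω-categorical Ramsey backgrounds, finite VC dimension guarantees this. Adding background knowledge can work in either direction: a successor function destroys ideality over a pure set, whereas a generic order restores it over the random graph.

We have not obtained a characterization of ideality in terms of the background alone. In particular, we do not know whether the Ramsey hypothesis of Theorem 4.1 can be weakened to finite Ramsey degrees. Infinite vector spaces over finite fields are a natural test case. The computable operators also come with no useful bound on their running time, so their use in a learning system would require sharper estimates of the width of covers.

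## References

[Alon and Kleitman, 1992] N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. *Advances in Mathematics*, 96:103–112, 1992.

[Assouad, 1983] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[Badea, 2001] L. Badea. A refinement operator for theories. In *Proceedings of ILP 2001*, volume 2157 of *LNAI*, pages 1–14. Springer, 2001.

[Bodirsky, 2015] M. Bodirsky. Ramsey classes: examples and constructions. In *Surveys in Combinatorics 2015*. Cambridge University Press, 2015.

[Bodirsky *et al.*, 2013] M. Bodirsky, M. Pinsker, and T. Tsankov. Decidability of definability. *Journal of Symbolic Logic*, 78(4):1036–1054, 2013.

[Chernikov and Simon, 2013] A. Chernikov and P. Simon. Externally definable sets and dependent pairs. *Israel Journal of Mathematics*, 194:409–425, 2013.

[Chernikov and Simon, 2015] A. Chernikov and P. Simon. Externally definable sets and dependent pairs II. *Transactions of the AMS*, 367:5217–5235, 2015.

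[Evans *et al.*, 2019] D. Evans, J. Hubička, and J. Nešetřil. Automorphism groups and Ramsey properties of sparse graphs. *Proceedings of the London Mathematical Society*, 119:515–546, 2019.

[Fanizzi *et al.*, 2003] N. Fanizzi, S. Ferilli, N. Di Mauro, and T.M.A. Basile. Spaces of theories with ideal refinement operators. In *Proceedings of IJCAI 2003*, 2003.

[Frasnay, 1965] C. Frasnay. Quelques problèmes combinatoires concernant les ordres totaux et les relations monomorphes. *Annales de l'Institut Fourier*, 15(2):415–524, 1965.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[Higman, 1952] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, (3) 2:326–336, 1952.

[Hodges, 1993] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

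[Hrushovski, 2019] E. Hrushovski. Definability patterns and their symmetries. arXiv:1911.01129, 2019.

[Kechris *et al.*, 2005] A. Kechris, V. Pestov, and S. Todorcevic. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geometric and Functional Analysis*, 15:106–189, 2005.

[Lachlan and Woodrow, 1980] A. Lachlan and R. Woodrow. Countable ultrahomogeneous undirected graphs. *Transactions of the AMS*, 262:51–94, 1980.

[Midelfart, 1999] H. Midelfart. A bounded search space of clausal theories. In *Proceedings of ILP 1999*, volume 1634 of *LNAI*, pages 210–221. Springer, 1999.

[Mitchell, 1982] T.M. Mitchell. Generalization as search. *Artificial Intelligence*, 18:203–226, 1982.

[Moran and Yehudayoff, 2016] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[Nešetřil and Rödl, 1977] J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *Journal of Combinatorial Theory A*, 22:289–312, 1977.

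[Nešetřil and Rödl, 1978] J. Nešetřil and V. Rödl. On a probabilistic graph-theoretical method. *Proceedings of the AMS*, 72:417–421, 1978.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *LNAI*. Springer, 1997.

[Pouzet, 1972] M. Pouzet. Un bel ordre d'abritement et ses rapports avec les bornes d'une multirelation. *Comptes Rendus de l'Académie des Sciences de Paris A*, 274:1677–1680, 1972.

[van der Laag and Nienhuys-Cheng, 1994] P. van der Laag and S.-H. Nienhuys-Cheng. Existence and nonexistence of complete refinement operators. In *Proceedings of ECML 1994*. Springer, 1994.

[Zucker, 2016] A. Zucker. Topological dynamics of automorphism groups, ultrafilter combinatorics, and the Generic Point Problem. *Transactions of the AMS*, 368:6715–6740, 2016.
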